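# Learning Optimal Correlated Auctions from Samples and Refusals

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang and Bei showed that learning a $(1-\epsilon)$-optimal Crémer–McLean auction from samples alone takes order $\epsilon^{-2}$ samples. We determine how far this can be improved when the auctioneer also sees which bidders refuse to participate. She starts with $m$ samples and runs $T$ deterministic, ex-post incentive compatible auctions, each with one new bidder and an external signal. Bidders have $K$ types with values in $[0,1]$ and know their conditional signal distributions exactly. We assume that $m\le T$ and that $m$ exceeds a fixed polynomial in $\log T$ and the conditioning parameters of the prior. Let $\lambda=\log T/\log m$. If a bidder who accepts a posted lottery does not disclose his type, the minimax regret against full surplus is $\Theta(K^{3/2}\log(1+\lambda/\sqrt K))$. If he does, it is $\Theta(K\log(1+\lambda))$. With few samples and a long horizon, these rates are $K^{3/2}\log\log T$ and $K\log\log T$. Both lower bounds already hold for nearly uniform types and a constant degree of correlation.

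## 1. Introduction

When a bidder's value is suitably correlated with an observable signal, the auctioneer can collect the whole surplus (Crémer & McLean, 1985; 1988). She hands over the item and charges a signal-dependent amount, chosen so that every type pays its value in expectation. Computing these charges requires the prior. Yang & Bei (2021) studied how to learn them from $m$ samples. For fixed distribution parameters, they proved that a relative loss of order $m^{-1/2}$ is achievable and unavoidable. Over $T\ge m$ sales this amounts to a loss of order $T/\sqrt m\ge\sqrt T$.

An auctioneer who runs the auction has a second source of information. Interim individual rationality models a bidder who knows his conditional distribution and walks away from an unfavorable offer. Each participation decision therefore reveals an exact linear inequality about the prior. This information is costly, since every refusal is a lost sale.

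She may also lose the first source. Yang & Bei (2021, Lemma 7) observed that a sufficiently near-optimal auction ignores the bidder's report. It is a take-it-or-leave-it lottery, and the bidder need not disclose his type to accept it. So a good auction need not produce the kind of samples from which it was learned. We ask how much revenue is lost when samples and refusals are used together optimally, with and without such disclosure.

### 1.1. Our Results

Table 1 gives the answer up to absolute constants. Here $K$ is the number of types, $\alpha$ is the degree of correlation, and $\eta$ is a lower bound on the probability of each type.

*Table 1.* Minimax regret against full surplus for deterministic ex-post incentive compatible auctions, with $\lambda=\ln T/\ln m$. All entries assume values in $[0,1]$ and $(64\ln T/(\alpha\eta))^{12}\le m\le T$. The lower bounds assume $\alpha\le1/4$ and $\eta\le1/(2K)$.

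| Feedback | Regret | If $K\le\sqrt{\ln T}$ and $\ln m\le\sqrt{\ln T}$ |
|---|---|---|
| Types undisclosed (Theorems 1, 2) | $\Theta\big(K^{3/2}\ln(1+\lambda/\sqrt K)\big)$ | $\Theta(K^{3/2}\ln\ln T)$ |
| Types disclosed (Theorems 3, 4) | $\Theta\big(K\ln(1+\lambda)\big)$ | $\Theta(K\ln\ln T)$ |

The parameters $\alpha$ and $\eta$ affect only the size of the initial sample. After that, the total loss is at most doubly logarithmic in $T$. Continued access to types is worth a factor of order $\sqrt K$ once $\lambda\ge K$.

The exponent $3/2$ comes from balancing two tasks. If the conditional distributions are known to $j$ digits, then $K$ refusals add about $j$ digits of accuracy to the payments. If the payments are accurate to $s$ digits, the auctioneer can afford exponentially many offers in $s$. The timing of a single refusal then carries about $s$ digits, and a scoring rule lets her spend them on several coordinates of a conditional distribution at once. Reaching $s$ digits takes $Ks/j$ refusals, and doubling $j$ takes $K^2j/s$. The best choice is $s=\sqrt K\,j$.

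Our main result is that no algorithm improves on this balance. The auctioneer's knowledge is described by one convex set per type. We show that she cannot make one of these sets much thinner than most of the others, in the direction of the optimal payments, unless its volume is very small.

### 1.2. Related Work

Surplus extraction from samples was studied by Fu et al. (2014) for finite families of priors, by Albert et al. (2022) under Bayesian incentive compatibility, and by Yang & Bei (2021). We use the last paper's single-bidder setting and class of auctions, and add interaction. Our results do not address the gap between its offline upper and lower bounds.

Kleinberg & Leighton (2003) proved that pricing for one unknown value has regret $\Theta(\log\log T)$, and we use their idea of approaching a threshold slowly from the safe side. Liu et al. (2021) obtained regret $O(d\log\log T+d\log d)$ for contextual pricing in dimension $d$. Closest in spirit is the work of Li & Lin (2025) on persuasion, who learn a prior from an agent's actions faster than sampling allows. Their regret is $\Theta(\log T)$ in general and $\Theta(\log\log T)$ for two actions, where the search has one parameter. In our problem $K$ unknown participation constraints must become tight simultaneously. Jin et al. (2026) study trade-offs between samples and pricing queries for a monopoly price.

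Our algorithm also borrows the quadratic scoring rule of Brier (1950) and the numerical practice of reusing an approximate Jacobian for many steps (e.g., Brent, 1973). Lower bounds for solving linear systems are known for scalar-product queries (Rabin, 1972) and for communication (Vempala et al., 2020). The product structure of transcripts that we use is standard in communication complexity, and a row-wise version appears in an oracle lower bound of Vempala (2026). Those bounds count queries or bits. Here most queries are almost free, and the information in a costly one grows with time.

## 2. Preliminaries

There are $K\ge2$ types $\theta\in[K]$ with known values $v=(v(\theta))_\theta\in[0,1]^K$, and $N\ge K$ signals $\omega\in[N]$. The pair $(\theta,\omega)$ has an unknown distribution $\pi$. The *belief* of type $\theta$ is $\gamma_\theta=\pi(\cdot\mid\theta)$, and $\Gamma$ is the matrix with rows $\gamma_\theta$. We write $\mathbf 1$ for an all-ones vector, $e_i$ for a standard basis vector, and $\|\cdot\|$ for the Euclidean norm. For a matrix, $\|\cdot\|_\infty$ is the largest $\ell_1$ norm of a row.

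**Degree of correlation and regularity.** For $0<\alpha\le1$ and $0<\eta\le1/K$, let $\mathcal P(\alpha,\eta)$ be the set of priors such that $\pi(\theta)\ge\eta$ for all $\theta$ and the $K$-th singular value of $\Gamma$ is at least $\alpha$. It contains the full-rank $\alpha$-strongly correlated priors of Yang and Bei with marginals at least $\eta$. The two classes coincide when $N=K$.

**Auctions.** An auction $M$ consists of an allocation $x(\theta,\omega)\in\{0,1\}$ and a payment $p(\theta,\omega)\in\mathbb R$. It must be ex-post incentive compatible (IC): for all $\theta,\theta',\omega$,
$$v(\theta)x(\theta,\omega)-p(\theta,\omega)\ge v(\theta)x(\theta',\omega)-p(\theta',\omega).$$
A bidder of type $\theta$ *accepts* and behaves truthfully if his expected utility under $\gamma_\theta$ is nonnegative. Otherwise he *refuses*, and neither receives nor pays anything.

**Definition 1** (Posted lottery). *The posted lottery $q\in\mathbb R^N$ always allocates the item and charges $q(\omega)$. Type $\theta$ accepts it if and only if $\langle\gamma_\theta,q\rangle\le v(\theta)$.*

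The loss $\Delta_M(\theta)\ge0$ is $v(\theta)$ minus the expected payment of type $\theta$. It equals $v(\theta)$ if he refuses. Let $\Delta(M)=\sum_\theta\pi(\theta)\Delta_M(\theta)$.

**Learning.** An algorithm, possibly randomized, receives $m$ independent samples from $\pi$. In each round $t=1,\dots,T$ it chooses an auction $M_t$, and a fresh pair $(\theta_t,\omega_t)$ is drawn from $\pi$. Its *regret* is $\mathbb E\sum_t\Delta(M_t)=\mathbb E\sum_t\Delta_{M_t}(\theta_t)$, the expected total surplus minus the expected revenue.

**Definition 2** (Feedback). *After each round the algorithm sees $\omega_t$ and whether the bidder accepted. With labelled feedback it also sees $\theta_t$. With unlabelled feedback it sees $\theta_t$ only if $M_t$ is not a posted lottery.*

This definition is generous to the algorithm, which strengthens the lower bounds. Our algorithms use only posted lotteries and never use the type of a bidder who refuses.

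**Standing assumption.** Throughout, $T\ge3$, $\lambda=\ln T/\ln m$, and
$$X^{12}\le m\le T,\qquad\text{where } X=\frac{64\ln T}{\alpha\eta}.\tag{1}$$
In particular $X\ge64K$ and $1\le\lambda\le\ln T$. All hidden constants are absolute.

## 3. The Upper Bound

**Theorem 1.** *Assume (1). For every $v\in[0,1]^K$ and $\pi\in\mathcal P(\alpha,\eta)$, Algorithm 2 has regret $O\big(K^{3/2}\ln(1+\lambda/\sqrt K)\big)$ with unlabelled feedback.*

The algorithm keeps a state $(p,W,\epsilon,\rho)$, where $p\in\mathbb R^N$, $W\in\mathbb R^{N\times K}$, and $1/\rho$ is an integer that is at least $X$. Thus $K\rho\le1/64$. The state is *accurate* if
$$r=(v-\Gamma p)/\epsilon\quad\text{and}\quad E=\Gamma W-I$$
satisfy $\|r\|_\infty\le1$ and $\|E\|_\infty\le\rho$. Algorithm 1 spends one refusal to estimate either an entry of $r$ or a block of entries in a row of $E$.

Let $b=\lceil\sqrt K\rceil$, and partition $[K]$ into at most $b$ nonempty *blocks* of size at most $b$.

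---

**Algorithm 1** Sweep$(\theta,B)$

**Input:** the current state, a type $\theta$, and a set $B\subseteq[K]$.

**Step 1.** Let $u=\mathbf 1-e_\theta\in\mathbb R^K$. Let $Z$ be the set of vectors in $[-\rho,\rho]^K$ that vanish outside $B$ and whose entries are multiples of $\rho^3$. Let $h=\rho$ if $B=\emptyset$, and $h=\rho^6$ otherwise.

**Step 2.** For $c=-2,-2+h,\dots,2$ in this order, and for each $z\in Z$, post the lottery
$$q(c,z)=p+\epsilon\Big(W(z-4u)+\big(c-z_\theta-\tfrac12\|z\|^2\big)\mathbf 1\Big)$$
for $1/\rho$ rounds. At the first refusal, stop and return the current $(c,z)$.

---

**Algorithm 2** Crémer–McLean auction from refusals

**Input:** $m$ samples from $\pi$.

**Step 1.** Let $W$ be the pseudoinverse of the empirical belief matrix $\hat\Gamma$. Set $p=Wv$, $\rho=1/\lceil m^{1/8}\rceil$ and $\epsilon=\rho^2$.

**Step 2** (payment updates). Repeat the following $14b$ times.

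- For each $\theta$, let $\hat r_\theta$ be the value $c$ returned by Sweep$(\theta,\emptyset)$.
- Set $p\leftarrow p+\epsilon W\hat r$, and then $\epsilon\leftarrow\sqrt\rho\,\epsilon$.
- If $\epsilon\le1/T$, post $p-\epsilon\mathbf 1$ in all remaining rounds.

**Step 3** (belief update). For each $\theta$, let row $\theta$ of $\hat E$ be the sum, over all blocks $B$, of the vectors $z$ returned by Sweep$(\theta,B)$. Set $W\leftarrow W(I+\hat E)^{-1}$ and $\rho\leftarrow\rho^2$. Go to Step 2.

---

Execution ends after round $T$. As a safeguard, the algorithm switches permanently to the zero lottery if an operation is undefined, if a sweep finishes without a refusal, or if it is about to post a lottery with $\|q\|_\infty>T$.

### 3.1. Algorithm Analysis

We first show that the initial state is accurate.

**Lemma 1.** *Let $W$ be the pseudoinverse of the empirical belief matrix of $m'\ge m$ samples, and let $\rho=1/\lceil m'^{1/8}\rceil$. With probability at least $1-2T^{-2}$, we have $\|W\|_\infty\le2\sqrt K/\alpha$ and $\|\Gamma W-I\|_\infty\le\rho^3$.*

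*Proof.* By the Chernoff bound, a given type has fewer than $\eta m'/2$ samples with probability at most $e^{-\eta m'/8}\le T^{-3}$. Given $s$ samples of type $\theta$, we have $\mathbb E\|\hat\gamma_\theta-\gamma_\theta\|\le s^{-1/2}$. By McDiarmid's inequality, the norm exceeds its mean by $\sqrt{3\ln T/s}$ with probability at most $T^{-3}$. So with probability at least $1-2KT^{-3}\ge1-2T^{-2}$, every row has error at most $\zeta=4\sqrt{\ln T/(\eta m')}$.

Since $K\le1/\eta$ and $X\le m'^{1/8}$,
$$\frac{\sqrt K\zeta}{\alpha}\le\frac{X}{16\sqrt{m'}}\le\frac{m'^{-3/8}}{16}\le\frac{\rho^3}{2}.$$
Hence the $K$-th singular value of $\hat\Gamma$ is at least $\alpha/2$. So $\hat\Gamma W=I$ and $W$ has operator norm at most $2/\alpha$, which gives the first bound. Each row of $\Gamma W-I=(\Gamma-\hat\Gamma)W$ has $\ell_1$ norm at most $2\sqrt K\zeta/\alpha\le\rho^3$. ∎

Call the arrivals *regular* if every type appears in every window of $\lceil X\rceil$ consecutive rounds. This fails with probability at most $TKe^{-\eta X}\le T^{-2}$. With regular arrivals, a sweep stops at the first lottery that some type would refuse.

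**Lemma 2.** *Suppose the state is accurate and the arrivals are regular. Unless the horizon ends first, Sweep$(\theta,B)$ returns a pair $(c,z)$ with the following properties.*

1. *If $B=\emptyset$, then $|c-r_\theta|\le6\rho$, and the total loss is at most $1+40\epsilon\rho^{-2}$.*
2. *If $B\neq\emptyset$, then $\sum_{i\in B}|z_i-E_{\theta i}|\le2|B|\rho^3$, and the total loss is at most $1+40\epsilon\rho^{-3|B|-7}$.*

*The loss bounds also hold for a sweep cut short by the horizon.*

*Proof.* Let $f_i(c,z)=(\langle\gamma_i,q(c,z)\rangle-v(i))/\epsilon$, so that type $i$ refuses exactly when $f_i>0$. Write $E_i$ for row $i$ of $E$. For $i\ne\theta$,
$$f_i=c-r_i-4+\Big[z_i-z_\theta+\langle E_i,z-4u\rangle-\tfrac12\|z\|^2\Big].$$
The bracket has absolute value at most $8\rho$. So $-8\le f_i<0$, and these types always accept.

Let $z^*$ agree with $E_\theta$ on $B$ and vanish elsewhere. Completing the square gives
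$$f_\theta=c-c^*-\tfrac12\|z-z^*\|^2,\qquad c^*=r_\theta+4\langle E_\theta,u\rangle-\tfrac12\|z^*\|^2.$$
Here $|c^*-r_\theta|\le5\rho$ and $\frac12\|z-z^*\|^2\le2K\rho^2\le\rho$. Thus $f_\theta\ge-8$ always, $f_\theta<0$ at $c=-2$, and $f_\theta>0$ at $c=2$. The sweep therefore stops at some $(c,z)$ with $c>-2$, and
$$f_\theta(c,z)>0\ge f_\theta(c-h,z')\quad\text{for all }z'\in Z.$$

If $B=\emptyset$, this says $c-\rho\le c^*<c$, so $|c-r_\theta|\le6\rho$. Otherwise, take $z'$ to be a point of $Z$ nearest to $z^*$. Then
$$\tfrac12\|z-z^*\|^2<c-c^*\le\rho^6+|B|\rho^6/8.$$
So $\|z-z^*\|^2\le4|B|\rho^6$, and Cauchy–Schwarz gives the claimed accuracy.

An acceptance loses at most $8\epsilon$, and the single refusal loses at most $1$. The sweep lasts at most $5\rho^{-2}$ rounds if $B=\emptyset$. Otherwise it lasts at most $5\rho^{-3|B|-7}$ rounds, because $|Z|\le\rho^{-3|B|}$. ∎

*Proof of Theorem 1.* Suppose first that the conclusion of Lemma 1 holds and the arrivals are regular.

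**Accuracy.** The initial state is accurate by Lemma 1. A payment update changes $v-\Gamma p$ to $\epsilon(r-\hat r-E\hat r)$. Its entries have absolute value at most $8\rho\epsilon\le\sqrt\rho\,\epsilon$.

In a belief update, $\|\hat E-E\|_\infty\le2K\rho^3$, and so $\|\hat E\|_\infty\le2\rho$. The new error matrix is $(E-\hat E)(I+\hat E)^{-1}$, whose norm is at most $4K\rho^3\le\rho^2$. Hence the state stays accurate.

**The safeguard is not triggered.** A belief update multiplies $\|W\|_\infty$ by at most $(1-2\rho)^{-1}$, and these factors have product at most $2$. So $\|W\|_\infty\le4\sqrt K/\alpha$ throughout. The successive values of $\epsilon$ sum to less than $1/100$. Hence $\|p\|_\infty\le8\sqrt K/\alpha$, and every posted lottery has $\|q\|_\infty\le12\sqrt K/\alpha\le T$.

**Loss.** We always have $\epsilon\le\rho^2$. The sweeps in Step 3 have $\epsilon\le\rho^{7b}\le\rho^{3b+7}$, since $b\ge2$. So every sweep loses at most $41$. The final lottery is accepted by all types and loses at most $2$ in total.

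It remains to count sweeps. Each payment update multiplies $\epsilon$ by at most $m^{-1/16}$. If $\lambda\le b/2$, the final lottery is reached within $\lceil16\lambda\rceil\le14b$ updates, which use $O(K\lambda)$ sweeps. Otherwise, note that pass $i=0,1,\dots$ through Step 2 ends with $\epsilon\le m^{-7b2^i/8}$. So there are $O(\ln(2+\lambda/b))$ passes through Steps 2 and 3, each with at most $15bK$ sweeps. Both counts are $O(K^{3/2}\ln(1+\lambda/\sqrt K))$.

The remaining event has probability at most $3T^{-2}$. On it, the safeguard limits the loss to $T(T+1)$, which adds $O(1)$ to the regret. ∎

## 4. The Lower Bound

Both of our lower bounds use $N=K$ and
$$v(\theta)=\frac12+\frac{\theta}{2K},\qquad\alpha\le\frac14,\qquad\eta\le\frac1{2K}.\tag{2}$$
Then $v(K)-v(1)\ge1/4$, each refusal loses at least $1/2$, and (1) gives
$$m\ge(512K\ln T)^{12}.\tag{3}$$

**Theorem 2.** *Assume (1) and (2). With unlabelled feedback, every algorithm has worst-case regret $\Omega\big(K^{3/2}\ln(1+\lambda/\sqrt K)\big)$ over $\mathcal P(\alpha,\eta)$.*

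Fix an algorithm and let $R$ be its worst-case regret. Theorem 4 in Section 5, whose proof does not use Theorem 2, gives $R\ge\frac K4(1+\lfloor\log_5\lambda\rfloor)$. This settles the case $K<8$. Also, $K^{3/2}\ln(1+\lambda/\sqrt K)\le K\ln T$. In Sections 4.1 and 4.2 we may therefore assume that $K\ge8$ and $K/4\le R\le K^2\ln T$.

**Format of a low-loss auction.** Call a prior *tame* if every entry of $\Gamma$ is at least $1/(4K)$, every singular value of $\Gamma$ lies in $[1/4,2]$, and every type has probability at least $1/(2K)$. Tame priors belong to $\mathcal P(\alpha,\eta)$. Define the scaled loss
$$\ell(M)=16K^2\Delta(M).$$
The next lemma is a quantitative form of Lemma 7 of Yang & Bei (2021).

**Lemma 3.** *For any $K\ge2$, if the prior is tame and $\ell(M)<1$, then $M$ is a posted lottery $q$, and $0\le v(\theta)-\langle\gamma_\theta,q\rangle\le\ell(M)$ for all $\theta$.*

*Proof.* A type that refuses contributes at least $1/(4K)$ to $\Delta(M)$, so all types accept. If $x(\theta,\omega)=0$, acceptance implies $\Delta_M(\theta)\ge v(\theta)\gamma_\theta(\omega)\ge1/(8K)$, and so $\ell(M)\ge1$. Hence $M$ always allocates. Ex-post IC then forces the payment to be independent of the report. Finally, $\Delta_M(\theta)\le2K\Delta(M)\le\ell(M)$. ∎

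### 4.1. Construction of Hard Instances

Let
$$\Gamma^0=\tfrac12I+\tfrac1{2K}\mathbf 1\mathbf 1^\top,$$
with rows $\gamma^0_\theta$. Let $\pi^0$ be the prior with these beliefs and uniform types. Let $H=\{\gamma\in\mathbb R^K:\langle\gamma,\mathbf 1\rangle=1\}$ and $d=m^{-2}$.

Draw the beliefs independently, with $\gamma_\theta$ uniform in the ball $A^0_\theta\subset H$ of radius $d$ around $\gamma^0_\theta$. Give the types the probabilities
$$\mu^\top=\tfrac1K\mathbf 1^\top\Gamma^{-1}.$$
This choice makes the signal exactly uniform for every $\Gamma$, so a signal seen without its type reveals nothing.

The matrix $\Gamma^0$ has singular values $1/2$ and $1$, and $\Gamma-\Gamma^0$ has operator norm at most $\sqrt Kd$. So the singular values of $\Gamma$ lie in $[1/4,2]$. The entries of $\mu$ sum to one because $\Gamma\mathbf 1=\mathbf 1$. Moreover,
$$\mu^\top-\tfrac1K\mathbf 1^\top=\tfrac1K\mathbf 1^\top(\Gamma^0-\Gamma)\Gamma^{-1}$$
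has norm at most $4d$. The resulting prior is therefore tame, and it is within total variation distance $3\sqrt Kd$ of $\pi^0$. Its Crémer–McLean payment vector is
$$p^*=\Gamma^{-1}v.$$

Let $G$ be the event that there are at most $16R$ refusals and that $\sum_t\ell(M_t)\le\sqrt m$. The expected number of refusals is at most $2R$, and $\mathbb E\sum_t\ell(M_t)\le16K^2R\le\sqrt m/8$. By Markov's inequality, $\Pr[G]\ge3/4$.

### 4.2. Analysis of Hard Instances

We first reduce the algorithm to a decision tree on $\Gamma$. We then bound the widths of its sets of consistent beliefs, and derive a recurrence for how fast these widths can shrink.

**Reduction to a decision tree.** Consider a modified process in which the samples and all pairs $(\theta_t,\omega_t)$ are drawn from $\pi^0$. Bidders still decide using the beliefs $\gamma_\theta$, and $\ell$ still refers to the true prior.

Couple the two processes using the same $\Gamma$ and the same random coins. Suppose their histories agree so far. If $\ell(M_t)<1$, then by Lemma 3 both produce an acceptance and a uniform signal, which we take to be equal. Each sample, and each round with $\ell(M_t)\ge1$, can be coupled with failure probability at most $3\sqrt Kd$. On $G$ there are at most $\sqrt m$ such rounds. So in the modified process,
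$$\Pr[G]\ge\tfrac34-3\sqrt Kd\,(m+\sqrt m)\ge\tfrac23.$$

In this process the coins, samples and pairs are independent of $\Gamma$. Fix them so that $\Pr_\Gamma[G]\ge2/3$. From now on, only $\Gamma$ is random.

The algorithm is now a binary decision tree. The earlier answers determine $M_t$, and round $t$ tests one linear inequality in the row $\gamma_{\theta_t}$. We ignore nodes of probability zero. Up to boundaries, the matrices consistent with the first $t$ answers form a product $A^t_1\times\dots\times A^t_K$ of convex bodies in $H$. Conditional on a node, the rows are independent and uniform on these bodies.

**Widths.** For a convex body $A\subset H$, define the seminorm
$$w_A(q)=\max_{\gamma,\gamma'\in A}\langle\gamma-\gamma',q\rangle.$$
All our bodies satisfy $w_A(q)\le2d\|q\|\le\|q\|$. Let $k=\lfloor K/4\rfloor$, so that $k\ge\max\{2,K/8\}$. Write $P_F$ for the orthogonal projection onto a subspace $F$.

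The next lemma collects standard facts of convex geometry. The cone argument in part (i) is also used by Liu et al. (2021).

**Lemma 4.** *Let $A$ be a convex body contained in one of the balls $A^0_\theta$.*

*(i) If $\gamma$ is uniform on $A$ and $w_A(q)>0$, then $\Pr[\langle\gamma,q\rangle\in J]\le K|J|/w_A(q)$ for every interval $J$.*

*(ii) If $A'\subseteq A$ is a convex body with $\operatorname{vol}A'\ge\operatorname{vol}A/m$, then $w_{A'}(q)\ge w_A(q)/m^2$ for all $q$.*

*(iii) If $\operatorname{vol}A=m^{-\beta}\operatorname{vol}A^0_\theta$, there is a subspace $F\subset\mathbb R^K$ of dimension $K-k$ such that $w_A(q)\ge m^{-3-\beta/k}\|P_Fq\|$ for all $q$.*

*Proof.* (i) Scale $q$ and $J$ so that the component of $q$ parallel to $H$ has length one. Let $S$ be the largest $(K-2)$-dimensional volume of a section of $A$ by a level set of $\langle\cdot,q\rangle$. Take the two cones over this section with apexes at a maximizer and a minimizer of $\langle\cdot,q\rangle$. They lie in $A$ and have total volume $Sw_A(q)/(K-1)$. The part of $A$ where $\langle\gamma,q\rangle\in J$ has volume at most $S|J|$.

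(ii) Apply (i) with $J$ the range of $\langle\cdot,q\rangle$ on $A'$, and use $K\le m$.

(iii) By John's theorem (John, 1948), $A$ contains an ellipsoid whose dilation by $K-1$ about its center contains $A$. Its semi-axes $d\ge a_1\ge\dots\ge a_{K-1}$ satisfy
$$(a_{K-k}/d)^k\ge\prod_j(a_j/d)\ge K^{-K}m^{-\beta}.$$
So $a_{K-k}\ge dK^{-8}m^{-\beta/k}\ge m^{-3-\beta/k}$. Let $F$ be spanned by the directions of the $K-k$ longest axes. ∎

By (iii), a body of large volume can be thin only in directions close to a fixed $k$-dimensional subspace. The key step is that the uncertainty in any $k+1$ rows keeps $p^*$ away from such a subspace.

**Lemma 5.** *Condition on a node with bodies $A_1,\dots,A_K$, and fix a subspace $F$ of dimension $K-k$. Let $\bar w$ be the $(k+1)$-th largest of the numbers $w_{A_i}(p^*)$. Then*
$$\Pr\big[\|P_Fp^*\|<\bar w/m\big]\le32K^{5/2}/m.$$

*Proof.* Let $g_i$ be the unit vector in the direction of $\Gamma^{-1}e_i$, and let $\kappa=1/(8\sqrt K)$.

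We claim that every set $S$ of $k+1$ indices contains an $i$ with $\|P_Fg_i\|\ge\kappa$. By counting dimensions, $F$ contains a unit vector $\Gamma^{-1}c$ with $c$ supported on $S$. Tameness gives $\|c\|\le2$ and $\|\Gamma^{-1}e_i\|\le4$. The claim follows from
$$1=\|P_F\Gamma^{-1}c\|\le4\|c\|_1\max_{i\in S}\|P_Fg_i\|\le8\sqrt K\max_{i\in S}\|P_Fg_i\|.$$

Apply the claim to the indices of the $k+1$ largest widths. The event in the lemma then implies that, for some $i$,
$$\|P_Fg_i\|\ge\kappa\quad\text{and}\quad\|P_Fp^*\|<w_{A_i}(p^*)/m.\tag{4}$$

Fix $i$ and condition on all other rows. They determine the line
$$\{q:\langle\gamma_j,q\rangle=v(j)\text{ for all }j\ne i\},$$
which contains $p^*$ and has direction $\pm g_i$. So they determine whether the first condition in (4) holds. Suppose it does. Let $q_0$ minimize $\|P_Fq\|$ on the line, and note that $q_0$ does not depend on $\gamma_i$.

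By minimality, $P_Fq_0$ is orthogonal to $P_Fg_i$. Hence (4) implies
$$\kappa\|p^*-q_0\|\le\|P_Fp^*\|<\frac{w_{A_i}(q_0)+\|p^*-q_0\|}{m}.$$
Since $1/m\le\kappa/2$ and $\langle\gamma_i,p^*\rangle=v(i)$, we obtain
$$|\langle\gamma_i,q_0\rangle-v(i)|\le\|p^*-q_0\|<\frac{2w_{A_i}(q_0)}{\kappa m}.$$
This is impossible if $w_{A_i}(q_0)=0$. Otherwise, by Lemma 4(i), it has probability at most $4K/(\kappa m)=32K^{3/2}/m$. Summing over $i$ proves the lemma. ∎

**A typical run.** Let $t_1<t_2<\cdots$ be the rounds with a refusal, and let $t_0=0$. Define
$$\beta_\theta(t)=\log_m\frac{\operatorname{vol}A^0_\theta}{\operatorname{vol}A^t_\theta},\qquad w_\theta(t)=w_{A^t_\theta}(p^*).$$
Let $\bar w(t)$ be the $(k+1)$-th largest of the $w_\theta(t)$. All these widths are nonincreasing in $t$.

**Lemma 6.** *With probability at least $1/2$, the event $G$ and all of the following hold.*

*(a) For every $t_i$, we have $\sum_\theta\beta_\theta(t_i)\le1+2\sum_{j=1}^i\log_m(2t_j)$.*

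*(b) Whenever no bidder of type $\theta$ refuses in rounds $s+1,\dots,t$, we have $w_\theta(t)\ge w_\theta(s)/m^2$.*

*(c) For every $t_i$ and $\theta$, we have $w_\theta(t_i)\ge m^{-4-\beta_\theta(t_i)/k}\,\bar w(t_i)$.*

*(d) For every integer $1\le j\le\lambda$ and every $\theta$, we have $w_\theta(m^j)\le m^{3-j}$.*

*Proof.* For each property we bound the probability that $G$ holds and the property fails. Let $n=\lfloor16R\rfloor$.

(a) The case $i=0$ is trivial. For $i\ge1$, the node reached at the $i$-th refusal is determined by $(t_1,\dots,t_i)$, and its probability is $m^{-\sum_\theta\beta_\theta(t_i)}$. If it violates (a), this probability is less than $m^{-1}\prod_{j=1}^i(2t_j)^{-2}$. Since $\sum_{t\ge1}(2t)^{-2}<1/2$, all violating nodes together have probability at most $m^{-1}\sum_{i\ge1}2^{-i}=1/m$.

(b) Fix $\theta$ and $0\le j\le n$. Condition on the other rows and on the node reached at the $j$-th refusal of type $\theta$, or on the root if $j=0$. Then $\gamma_\theta$ is uniform on its current body $A$. As long as type $\theta$ keeps accepting, the run follows one determined path. Consider the first node on that path, if there is one, where the body of $\theta$ has volume below $\operatorname{vol}A/m$. It is reached with probability less than $1/m$. If it is not reached, Lemma 4(ii) applies to any two times between this refusal of $\theta$ and the next. So the failure probability is at most $K(n+1)/m$.

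(c) Condition on the node at time $t_i$. Choose $F$ for $A^{t_i}_\theta$ by Lemma 4(iii), and apply Lemma 5. Summing over $\theta$ and $0\le i\le n$ gives failure probability at most $32K^{7/2}(n+1)/m$.

(d) Let $\tau=m^j\le T$. By the definition of $G$, some fixed round $t\le\tau$ has $\mathbb E[\ell(M_t)\mathbb 1_G]\le\sqrt m/\tau$. So $G$ and $\ell(M_t)\ge m/\tau$ hold together with probability at most $m^{-1/2}$.

Suppose instead that $\ell(M_t)<m/\tau\le1$. By Lemma 3, $M_t$ is a posted lottery $q$ with
$$0\le v(\theta)-\langle\gamma_\theta,q\rangle\le m/\tau\quad\text{for all }\theta.\tag{5}$$
In particular $\|q-p^*\|\le4\sqrt Km/\tau$. The vector $q$ is determined by the node at time $t-1$. So for each $\theta$, Lemma 4(i) shows that (5) and $w_{A^{t-1}_\theta}(q)>m^2/\tau$ hold together with probability at most $K/m$. Outside these events,
$$w_\theta(\tau)\le w_\theta(t-1)\le\frac{m^2}\tau+\frac{4\sqrt Km}\tau\le\frac{m^3}\tau.$$
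Summing over $j$ gives failure probability at most $\lambda(m^{-1/2}+K^2/m)$.

We have $n+1\le17K^2\ln T$ and $\lambda\le\ln T$. By (3), the four failure probabilities sum to less than $1/6$. Since $\Pr[G]\ge2/3$, the lemma follows. ∎

*Proof of Theorem 2.* Fix a run as in Lemma 6, and group its refusals into epochs of $k$ refusals each. Let $L\le16R/k$ be the number of complete epochs. Put $s_i=t_{ik}$ for $0\le i\le L$, and $s_{L+1}=T$. Define
$$y_i=5+\log_m\frac1{\bar w(s_i)},\qquad S_i=y_1+\dots+y_i,\qquad S_0=0.$$

At time $0$, every width equals $2d\operatorname{dist}(p^*,\mathbb R\mathbf 1)$. This distance is at most $4\sqrt K$. It is at least $1/(4\sqrt2)$, because $\gamma_K-\gamma_1$ is orthogonal to $\mathbf 1$, has norm at most $\sqrt2$, and satisfies $\langle\gamma_K-\gamma_1,p^*\rangle\ge1/4$. Thus $m^{-3}\le\bar w(0)\le1$. It follows that $y_0\le8$ and that every $y_i\ge5$.

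Next we show that
$$\log_m(2s_i)\le y_i\qquad(1\le i\le L+1).\tag{6}$$
With $j=\lfloor\log_ms_i\rfloor$, the left side is at most $j+2$. If $j=0$, use $y_i\ge5$. Otherwise (d) gives $\bar w(s_i)\le m^{3-j}$, so $y_i\ge j+2$.

Now let $0\le i\le L$. By (a) and (6), $\sum_\theta\beta_\theta(s_i)\le1+2kS_i$. So all but at most $k$ types have $\beta_\theta(s_i)\le1+2S_i$. Also, all but at most $k$ types make no refusal in rounds $s_i+1,\dots,s_{i+1}$. At least $K-2k\ge k+1$ types have both properties. By (b) and (c), each of them satisfies
$$w_\theta(s_{i+1})\ge m^{-6-(1+2S_i)/k}\,\bar w(s_i).$$
The same lower bound therefore holds for $\bar w(s_{i+1})$, which gives
$$y_{i+1}\le y_i+7+\frac2kS_i.\tag{7}$$

To solve this recurrence, let $\nu=\sqrt{2/k}\le1$ and $Y_i=y_i+\nu S_i$. By (7),
$$Y_{i+1}=(1+\nu)y_{i+1}+\nu S_i\le(1+\nu)(y_i+7)+(1+\nu+\nu^2)\,\nu S_i\le(1+2\nu)Y_i+14.$$
Since $Y_0\le8$, and by (6) at $i=L+1$,
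$$\lambda\le Y_{L+1}\le14\sum_{i=0}^{L+1}(1+2\nu)^i\le\frac7\nu\big(e^{2\nu(L+2)}-1\big).$$
Finally, $2k\le K/2\le2R$. Hence
$$18R\ge k(L+2)\ge\frac k{2\nu}\ln\Big(1+\frac{\nu\lambda}7\Big)=\Omega\Big(K^{3/2}\ln\Big(1+\frac\lambda{\sqrt K}\Big)\Big).\qquad∎$$

## 5. Extension to Labelled Feedback

When types are disclosed, every accepted lottery supplies a new sample. Belief updates then need no refusals, and only the payment updates remain costly.

### 5.1. The Upper Bound

**Theorem 3.** *Assume (1). With labelled feedback, there is an algorithm with regret $O(K\ln(1+\lambda))$ for every $v\in[0,1]^K$ and $\pi\in\mathcal P(\alpha,\eta)$.*

*Proof.* Make two changes to Algorithm 2. In Step 2, perform $32$ payment updates, so that $\epsilon\le\rho^{16}$ afterwards. In Step 3, post $p-\epsilon\mathbf 1$ for $m'=\rho^{-16}\ge m$ rounds, let $W$ be the pseudoinverse of the empirical belief matrix of those rounds, and set $\rho\leftarrow\rho^2$.

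Pass $i=0,1,\dots$ through Step 2 ends with $\epsilon\le m^{-2^{i+1}}$. So there are $O(\ln(1+\lambda))$ passes.

Suppose the arrivals are regular and every application of Lemma 1 succeeds. Then the state stays accurate and $\epsilon\le\rho^2$ throughout. As in Theorem 1, the safeguard is not triggered. Each pass has $32K$ sweeps, each losing at most $41$. In the new Step 3 all types accept, and the loss is at most $2\epsilon m'\le2$.

Each of the $O(\ln(1+\lambda))$ failure events has probability at most $2T^{-2}$. By the safeguard, each adds $O(1)$ to the regret. ∎

### 5.2. The Lower Bound

**Theorem 4.** *Assume (1) and (2). Even with labelled feedback, every algorithm has worst-case regret at least $\frac K4(1+\lfloor\log_5\lambda\rfloor)$ over $\mathcal P(\alpha,\eta)$.*

Let the types be uniform, and let
$$\gamma_\theta=\gamma^0_\theta+\xi_\theta(e_K-e_1),$$
where the $\xi_\theta$ are independent and uniform on $[0,1/(4K)]$. The perturbation of $\Gamma^0$ has operator norm at most $\sqrt{2K}/(4K)\le1/4$, so these priors are tame.

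We first show that a fixed sequence of auctions has low loss for only a few values of $\xi_\theta$.

**Lemma 7.** *Fix $\theta$, all $\xi_i$ with $i\ne\theta$, auctions $M_1,\dots,M_\tau$, and a number $0<\Lambda\le\tau/16$. The set of $\xi_\theta$ for which $\sum_t\ell(M_t)\le\Lambda$ has Lebesgue measure at most $32\Lambda/\tau$.*

*Proof.* Let $U_t$ be the set of $\xi_\theta$ with $\ell(M_t)\le2\Lambda/\tau\le1/8$. If $U_t$ is nonempty, Lemma 3 shows that $M_t$ is a posted lottery $q$, and that at any point of $U_t$,
$$\big(\tfrac12+\xi_K-\xi_1\big)\big(q(K)-q(1)\big)=\langle\gamma_K-\gamma_1,q\rangle\ge\tfrac14-\tfrac18.$$
The first factor lies in $(0,1]$, so $q(K)-q(1)\ge1/8$. This difference is the slope of $\langle\gamma_\theta,q\rangle$ as a function of $\xi_\theta$. By Lemma 3 again, $U_t$ has measure at most $16\Lambda/\tau$.

Every point of the set in the lemma lies in at least $\tau/2$ of the sets $U_t$. Their measures sum to at most $16\Lambda$, and the claim follows. ∎

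*Proof of Theorem 4.* Let $R$ be the worst-case regret. We may assume $R\le K\ln T$, since otherwise the bound holds. Put $\Lambda=128K^3\ln T$, so that $\Lambda\le m^{1/4}/64$ by (3). By Markov's inequality, $\sum_{t\le T}\ell(M_t)\le\Lambda$ with probability at least $7/8$.

Let $D=\lfloor\log_5\lambda\rfloor$, and let $\tau_i=m^{5^i}\le T$ for $0\le i\le D$. Fix a type $\theta$. Let $\mathcal B_i$ be the event that all of the following hold:

- $\sum_{t\le\tau_i}\ell(M_t)\le\Lambda$;
- type $\theta$ refuses exactly $i$ times in the first $\tau_i$ rounds;
- for each $1\le j\le i$, its $j$-th refusal occurs by round $\tau_{j-1}$.

We bound $\Pr[\mathcal B_i]$. Write $\tau=\tau_i$, and divide $[0,1/(4K)]$ into equal cells of length between $\tau^{-2/3}/2$ and $\tau^{-2/3}$. Modify the process so that the signals of type $\theta$, including those in the samples, are generated using the left endpoint of the cell of $\xi_\theta$. Participation decisions and $\ell$ still use the true $\xi_\theta$.

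For each pair, the KL divergence between the two processes is at most the $\chi^2$ divergence, which is at most $\frac1K\cdot2\cdot4K\tau^{-4/3}=8\tau^{-4/3}$. The event $\mathcal B_i$ involves $m+\tau\le2\tau$ pairs. By Pinsker's inequality, the modification changes its probability by at most $3\tau^{-1/6}$.

In the modified process, condition on the coins, the other parameters $\xi_j$, the cell, and all pairs. Then $\xi_\theta$ is uniform on its cell. The sequence $M_1,\dots,M_\tau$ is determined by the refusal times of type $\theta$. On $\mathcal B_i$ there are at most $\prod_{j<i}\tau_j=(\tau/m)^{1/4}$ choices for these times. Applying Lemma 7 to each choice bounds the conditional probability of $\mathcal B_i$ by
$$2\tau^{2/3}\cdot\Big(\frac\tau m\Big)^{1/4}\cdot\frac{32\Lambda}\tau\le\tau^{-1/12}.$$
So in the original process,
$$\sum_{i=0}^D\Pr[\mathcal B_i]\le\sum_{i=0}^D4\tau_i^{-1/12}\le8m^{-1/12}\le\tfrac18.$$

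With probability at least $3/4$, the total scaled loss is at most $\Lambda$ and no $\mathcal B_i$ occurs. In that case, induction on $i$ shows that type $\theta$ makes its $(i+1)$-th refusal by round $\tau_i$, for every $i\le D$. Each refusal loses at least $1/2$. Summing over types gives $R\ge\frac38K(D+1)$. ∎

## 6. Conclusion

For one bidder and an external signal, and for every sample size in the range (1), we have determined the minimax loss of deterministic ex-post IC auctions up to a constant factor. Participation decisions replace the polynomial loss of sample-based learning by a loss that is at most doubly logarithmic in $T$. With few samples and a long horizon, its coefficient is of order $K$ when types are disclosed and $K^{3/2}$ when they are not.

Several questions remain. Our algorithms rely on bidders who respond to very small changes in expected utility, and we do not know the optimal rates when those responses are noisy. Our lower bounds do not cover randomized allocation rules or Bayesian IC menus, which can elicit more information from each bidder. We also leave open the case of several bidders, where one bidder's refusal removes part of the signal used to charge the others.

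## References

Albert, M., Conitzer, V., Lopomo, G., and Stone, P. Mechanism design for correlated valuations: Efficient methods for revenue maximization. *Operations Research*, 70(1):562–584, 2022.

Brent, R. P. Some efficient algorithms for solving systems of nonlinear equations. *SIAM Journal on Numerical Analysis*, 10(2):327–344, 1973.

Brier, G. W. Verification of forecasts expressed in terms of probability. *Monthly Weather Review*, 78(1):1–3, 1950.

Crémer, J. and McLean, R. P. Optimal selling strategies under uncertainty for a discriminating monopolist when demands are interdependent. *Econometrica*, 53:345–361, 1985.

Crémer, J. and McLean, R. P. Full extraction of the surplus in Bayesian and dominant strategy auctions. *Econometrica*, 56:1247–1257, 1988.

Fu, H., Haghpanah, N., Hartline, J., and Kleinberg, R. Optimal auctions for correlated buyers with sampling. In *EC*, pp. 23–36, 2014.

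Jin, Y., Tang, W., Wang, Y., and Zhang, M. Query-sample tradeoffs for revenue maximization. arXiv:2611.31982, 2026.

John, F. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant on his 60th Birthday*, pp. 187–204. Interscience, 1948.

Kleinberg, R. and Leighton, T. The value of knowing a demand curve: Bounds on regret for online posted-price auctions. In *FOCS*, pp. 594–605, 2003.

Li, C. and Lin, T. Information design with unknown prior. In *ITCS*, 2025. arXiv:2410.05533.

Liu, A., Paes Leme, R., and Schneider, J. Optimal contextual pricing and extensions. In *SODA*, 2021. arXiv:2003.01703.

Rabin, M. O. Solving linear equations by means of scalar products. In *Complexity of Computer Computations*, pp. 11–20. Plenum, 1972.

Vempala, S. S. A nearly quadratic lower bound for linear optimization over convex bodies in the membership oracle model. arXiv:2609.30215, 2026.

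Vempala, S. S., Wang, R., and Woodruff, D. P. The communication complexity of optimization. In *SODA*, 2020. arXiv:1906.05832.

Yang, C. and Bei, X. Learning optimal auctions with correlated valuations from samples. In *ICML*, PMLR 139, 2021.
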